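# Leading-Order Optimal Bayesian Optimization on Unstructured Domains with Isotropic Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorially large domain the global maximum is often out of reach, and regret bounds then say little about what a budget can buy. We study Gaussian rewards on an arbitrary set of $e^{O(d)}$ unit embeddings in $\mathbb R^d$, with an arbitrary prior mean, a fixed isotropic kernel and large $d$. For each $k\ge1$ and all budgets between $Cd^k$ and $d^{k+1}/\operatorname{polylog}d$, the optimal expected reward equals, up to $\varepsilon\sqrt d$, the value of an explicit control problem with boundedly many stages. No adaptive policy does better, even with noiseless linear measurements. The value is attained by a generator that evaluates only its own samples and is updated boundedly many times, although the updates need not be efficient. For zero prior mean and $k=1$, we find the worst case over domains of a given Gaussian width in closed form. Random domains are the hardest, and $O(d)$ evaluations and $O(d)$ linear maximizations reach their value on every domain of that width.

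## 1 Introduction

A search with limited resources must settle for what it can reach. Among proteins, programs or texts, the useful benchmark for an optimizer is therefore often the best competing optimizer.

Bayesian optimization makes this benchmark precise. Given a Gaussian prior and $T$ evaluations, there is an optimal expected reward. It is defined by a dynamic program of depth $T$, which reveals little about its size or how to attain it.

Menet et al. (2025) approach large unstructured domains by placing a Gaussian process on embeddings and fine-tuning a generator toward the posterior probability of maximality (PoM). They bound its regret through the information gain $\gamma^T$ and a fine-tuning error. Such bounds become informative once $T$ exceeds the effective dimension of the kernel. A nonlinear kernel, however, has about $d^p$ features in each degree $p$. This leaves two questions. How much reward is available before the kernel has been learned? And can a generator obtain it by evaluating only its own samples?

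We answer both to leading order as $d\to\infty$, for a fixed isotropic kernel and $\ln|X|=O(d)$. Fine-tuning here means updating a distribution over candidates. We do not model neural network training. Our contributions are:

1. For every domain, prior mean and $k\ge1$, we characterize the optimal reward up to $\varepsilon\sqrt d$ for $Cd^k\le T\le d^{k+1}/(\ln d)^{2k+5}$ (Theorem 1). The domain needs no symmetry or product structure.
2. We attain this reward with boundedly many rounds of generation, noisy evaluation and posterior sampling, without a bound on computation (Proposition 1).
3. For zero prior mean and $k=1$, we compute the worst-case value among domains of a given Gaussian width, and attain it in polynomial time given a linear maximization oracle (Theorem 2).

## 2 Preliminaries

### 2.1 Reward Model

Identify the domain with a finite set $X$ of unit vectors in $\mathbb R^d$. The reward $R$ is Gaussian with arbitrary mean $\mu$ and
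$$\operatorname{Cov}(R_x,R_z)=\xi(\langle x,z\rangle),\qquad \xi(q)=\sum_{p\ge0}\xi_pq^p,\quad \xi_p\ge0,\quad \xi(1)\le1 .$$
Up to scale, these are the continuous isotropic kernels that are valid on spheres of every dimension (Schoenberg, 1942). They include squared exponential and Matérn kernels with a fixed length scale.

We write $R_x=\mu_x+\langle\theta,\phi(x)\rangle$. Here $\phi(x)=\bigoplus_p\sqrt{\xi_p}\,x^{\otimes p}$ lies in the Hilbert sum $\mathcal H$ of the spaces of symmetric tensors, and $\theta$ is a standard Gaussian process on $\mathcal H$.

### 2.2 Optimal Reward under a Budget

An evaluation of $z$ returns $R_z+\mathcal N(0,\sigma^2)$. Let $\mathrm{OPT}_T$ be the supremum of $\mathbb E R_x$ over randomized policies that make $T$ adaptive evaluations and then answer $x\in X$.

Let $\mathrm{OPT}^+_T\ge\mathrm{OPT}_T$ be the same supremum when each query returns an arbitrary linear measurement $\langle\theta,f\rangle$ without noise. The optimal expected best-seen reward lies between $\mathrm{OPT}_{T-1}$ and $\mathrm{OPT}_T^+$, so our results also cover the metric used by Menet et al.

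### 2.3 The Price of Selection

The following standard bound is a sequential relative of the inequality behind variational optimistic sampling (O'Donoghue and Lattimore, 2021; see also Russo and Zou, 2016).

**Lemma 1.** *Let $\gamma_t$ be adapted vectors, each standard Gaussian given the past, and let $h_t$ be predictable vector-valued functions on $X$. Every random $x\in X$ satisfies*
$$\Big|\mathbb E\sum_t\langle\gamma_t,h_t(x)\rangle\Big|\le\Big(2\ln|X|\cdot\mathbb E\sum_t\|h_t(x)\|^2\Big)^{1/2}.$$

## 3 Fine-Tuning along a Walk

### 3.1 The Walk Problem

Fix a degree $k\ge1$ and a number of stages $K$. Pad the embeddings with $K$ zeros, put $D=d+K$, and extend $\phi$ and $\mathcal H$ to $\mathbb R^D$.

A *walk* consists of orthogonal steps $s_1,\dots,s_{K-1}\in\mathbb R^D$ with $\|s_l\|^2=1/K$. Let $c_l=s_1+\dots+s_l$, and let $\Pi_l$ project onto the orthogonal complement of $s_1,\dots,s_l$. Define
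$$\Psi_0(x)=\bigoplus_{p\le k}\sqrt{\xi_p}\,x^{\otimes p},\qquad 
\Psi_l(x)=\frac{\xi^{(k+1)}(\langle c_{l-1},x\rangle)\,\langle s_l,x\rangle}{k!\,\omega_l}\,(\Pi_lx)^{\otimes k},\qquad 
\omega_l^2=\frac{\xi^{(k+1)}\big(\frac{l-1}K\big)}{k!\,K}.$$
We set $\Psi_l=0$ if $\omega_l=0$. These features lie in $\mathcal S_0=\bigoplus_{p\le k}\mathrm{Sym}^p(\mathbb R^D)$ and $\mathcal S_l=\mathrm{Sym}^k(\operatorname{ran}\Pi_l)$.

A *strategy* first sees a standard Gaussian $W_0\in\mathcal S_0$. It then alternately chooses $s_l$ and sees a fresh standard Gaussian $W_l\in\mathcal S_l$. Finally it answers $x\in X$ and earns $\mu_x+\sum_l\langle W_l,\Psi_l(x)\rangle$. The optimal payoff, with or without randomization, is
$$\mathcal U_{k,K}=\mathbb E_{W_0}\max_{s_1}\mathbb E_{W_1}\cdots\max_{s_{K-1}}\mathbb E_{W_{K-1}}\max_{x\in X}\Big[\mu_x+\sum_{l=0}^{K-1}\langle W_l,\Psi_l(x)\rangle\Big].\tag{1}$$

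**Interpretation through derivatives.** The tensor $W_0$ stands for the degree-$k$ Taylor polynomial of the reward at the origin, and $W_l$ for the rate of change of its $k$-th derivative along step $l$. To be precise, put
$$\Gamma(c,s)B=\nabla^{k+1}\phi(c)[s,B]/k! .$$
Let $E_0$ be the inclusion of $\mathcal S_0$ in $\mathcal H$, and let $E_l=\Gamma(c_{l-1},s_l)/\omega_l$ on $\mathcal S_l$, with $E_l=0$ if $\omega_l=0$. Differentiating the kernel gives $\Psi_l(x)=E_l^*\phi(x)$.

Each nonzero $E_l$ is an isometry. This follows by expanding $\langle\phi(c+y),\phi(c+y')\rangle=\xi(\|c\|^2+\langle y,y'\rangle)$ for $y,y'\perp c$, and using $\|\mathrm{Sym}(s\otimes B)\|^2=\|s\|^2\|B\|^2/(k+1)$ for $B\in\mathrm{Sym}^k(s^\perp)$. The ranges are mutually orthogonal. Indeed, tensors in the range of $E_l$ have exactly $k+1$ indices orthogonal to $s_1,\dots,s_{l-1}$, while those in earlier ranges have at most $k$.

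### 3.2 Running a Strategy with Evaluations

We may assume $\sigma\ge1$ by adding noise. Collect $\theta$, the standardized evaluation noises and a supply of private Gaussians into one standard Gaussian process $\Theta$ on $\mathcal H'\supset\mathcal H$. Evaluating $z$ reveals $\langle\Theta,\phi(z)+\sigma\nu\rangle$ for a new coordinate vector $\nu$. We call $\phi(z)+\sigma\nu$ an evaluation vector.

> **Algorithm 1.** Input: a strategy and a batch size $N$. Let $I_0:\mathcal H\to\mathcal H'$ be the inclusion.
>
> For $l=0,\dots,K-1$:
> 1. If $l\ge1$, obtain $s_l$ from the strategy. Let $\pi^l$ be the conditional law of the strategy's final answer.
> 2. Generate $N$ independent candidates from $\pi^l$ and evaluate them.
> 3. Let $P_l$ project onto the span of all evaluation vectors and private coordinates used so far. Let $O_l$ exchange the range of $(1-P_l)I_lE_l$ isometrically with unused private coordinates and fix their orthogonal complement. Set $I_{l+1}=O_lI_l$.
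> 4. Pass $W_l=(I_{l+1}E_l)^*\Theta$ to the strategy. If $E_l=0$, draw $W_l$ privately.
>
> Return the strategy's answer.

Step 4 is a Thompson draw: it takes the posterior mean of the requested measurement and adds noise with its posterior covariance. Step 3 keeps later requests consistent with that draw.

**Proposition 1.** *If the strategy has expected payoff $U$, Algorithm 1 uses $KN$ evaluations and returns $x$ with*
$$|\mathbb ER_x-U|\le K\sqrt{8\max(\sigma,1)\ln|X|}\;\big((D+1)^k/N\big)^{1/4}.$$

## 4 Theory

A general policy may adapt after every query, follow many regions at once, and measure directions unrelated to its answer. Our main theorem shows that none of this helps to leading order.

**Theorem 1.** *Fix $\xi$, $\sigma$, an integer $k\ge1$ and $b,\varepsilon>0$. For every sufficiently large $K$ there are $C$ and $d_0$ with the following property. If $d\ge d_0$, $\ln|X|\le bd$, $\mu$ is arbitrary, and*
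$$Cd^k\le T\le d^{k+1}/(\ln d)^{2k+5},\tag{2}$$
*then*
$$\mathcal U_{k,K}-\varepsilon\sqrt d\;\le\;\mathrm{OPT}_T\;\le\;\mathrm{OPT}^+_T\;\le\;\mathcal U_{k,K}+\varepsilon\sqrt d .$$
*Algorithm 1 attains the lower bound.*

The scale $\sqrt d$ is the natural one. The expected maximum of $R-\mu$ is at most $\sqrt{2bd}$, and Section 5 exhibits gains of this order.

### 4.1 Insights: What a Budget Buys

Throughout the window (2), the optimal reward is constant to leading order. Neither multiplying the budget by almost $d$ nor removing the noise changes it. The window determines only the order of the local model, so gradients of the reward in embedding space suffice for $k=1$.

Components of degree above $k$ can still be exploited. They enter (1) through the factors $\langle s_l,x\rangle$, so they pay off only to the extent that the answer aligns with directions chosen in advance. The geometry of $X$ determines how much choice remains after such commitments.

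## 5 Unstructured Domains

Let $\mu=0$, let $\xi$ be nonconstant, and fix $w\in(0,1)$. Let $q_*$ minimize $\xi'(q)/q$ on $(0,w^2]$, with $q_*=0$ if $\xi_1=0$. Define
$$\mathsf A=\sqrt{q_*\xi'(q_*)}+\int_{q_*}^{w^2}\sqrt{\xi''(q)}\,dq>0 .$$
The Gaussian width of $X$ is $\mathbb E\max_{x\in X}\langle g,x\rangle$ for $g\sim\mathcal N(0,I)$. A *random domain* consists of $\lceil(1-w^2)^{-d/2}\rceil$ independent uniform unit vectors, which are known to the policy.

**Theorem 2.** *Fix $\xi,w,\sigma,b,\varepsilon$, let $\mu=0$, and let $d$ be large.*

1. *On every $X$ with $\ln|X|\le bd$ and known Gaussian width at least $w\sqrt d$, Algorithm 1 with an explicit strategy achieves $\mathbb ER_x\ge(\mathsf A-\varepsilon)\sqrt d$. It uses $O(d)$ evaluations, $O(d)$ maximizations of linear functions over $X$, and polynomially many other real operations, counting evaluations of $\xi$ and its derivatives.*
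2. *With probability tending to one, a random domain has width $(w+o(1))\sqrt d$ and satisfies $\mathrm{OPT}^+_T\le(\mathsf A+\varepsilon)\sqrt d$ for all $T\le d^2/(\ln d)^7$.*

In part 1, every generator $\pi^l$ is the PoM of a Gaussian *linear* model, although the reward need not be linear. By comparison, selecting from $M$ candidates generated before any feedback yields at most $\sqrt{2\ln M}$. The post-generation baseline of Menet et al. therefore needs an exponentially large pool to compete on any such domain.

The next result shows that the exponents in (2) cannot be improved in general. If $\xi_{k+1}>0$ and $w$ is small, windows $k$ and $k+1$ have different values.

**Proposition 2.** *Fix $\xi,\sigma,k,\varepsilon$ and $w<1/2$, and let $\mu=0$. For a suitable $C$, with probability tending to one, a random domain satisfies*
$$\Big|\frac{\mathrm{OPT}_T}{\sqrt{2\ln|X|}}-\sqrt{\xi_1+\dots+\xi_k}\Big|\le2w\sqrt{k+1}+\varepsilon\qquad\text{for all $T$ in (2).}$$

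## 6 Related Work

Information-gain bounds go back to Srinivas et al. (2010) and underlie the guarantees for fine-tuned generators of Menet et al. (2025, 2026). Wüthrich et al. (2021) treat budgets too small to find the maximum. They obtain a ratio of order $\sqrt{\ln T/\ln|X|}$, which is tight for independent rewards. Theorem 1 instead describes each domain. Its case $k=1$ is consistent with the empirical success of linear surrogates reported by Doumont et al. (2025).

The closest results concern spin glasses, which are our priors on the sphere and the cube. Optimization by orthogonal increments is due to Subag (2021) and Montanari (2019). El Alaoui et al. (2021) characterize a class of message passing algorithms through stochastic control. Huang and Sellke (2022) prove matching bounds for Lipschitz algorithms in even models, and the expression $\mathsf A$ at $w=1$ is the spherical threshold from this literature. Our walk borrows their incremental structure. Our upper bound restricts the number of queries instead of the stability of the algorithm, and covers arbitrary domains.

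Benning and Döring (2026) describe the trajectories of gradient span methods on isotropic fields. Addario-Berry and Maillard (2020) find a query threshold for Gaussian fields on trees. Plateaus between powers of $d$ are known for kernel regression under uniform sampling (Ghorbani et al., 2021).

Lemma 2 below adapts the pinning method (Montanari, 2008; Raghavendra and Tan, 2012; Eldan, 2020). We also use the classical Rademacher–Menshov decomposition and the perceptron potential argument.

## 7 Conclusion

For fixed isotropic kernels on $e^{O(d)}$ embeddings, one control problem gives the optimal reward throughout each window (2), up to $\varepsilon\sqrt d$. A generator that evaluates its own samples attains it. To this accuracy, the generate, evaluate and update loop loses nothing statistically.

### 7.1 Limitations and Future Work

The results are asymptotic, the constants are large, and the transitions near $T=d^k$ are not covered. Solving (1) may be intractable, and only the strategy of Theorem 2 is shown to be oracle-efficient. A pre-trained model enters only through the domain, the embedding and the prior mean. Whether gradient descent on its weights can realize these updates remains open.

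# Appendix

## A Proofs

### A.1 Proof Sketches

**Proposition 1.** After a large batch, the posterior covariance between two fresh candidates is small. The undetermined part of a measurement therefore barely affects the reward of the answer, and may be replaced by noise.

**Theorem 1.** We reveal $o(d)$ nats of hints about a policy's answer, so that its conditional law always stays concentrated in every fixed direction. The conditional means then trace out a walk. Each measurement has squared overlap of order about $1/d$ with later movements of the mean. Together these overlaps occupy about $T/d\ll d^k$ dimensions among tensors of order $k$, which is too few to matter. A walk strategy can thus simulate the policy.

**Theorem 2.** On any domain, the maximizer of a sum of Gaussian vectors aligns equally with each of them, so these vectors can serve as steps. On a random domain, a counting argument shows that past commitments and future gains share a total budget of $w^2$.

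### A.2 Formal Proofs

We use the following standard consequence of Gaussian conditioning. Suppose isometries $U_l$ have orthogonal ranges, and each is determined by the earlier $U_j^*\Theta$ and by seeds independent of $\Theta$. Then $U_l^*\Theta$ is standard Gaussian given the past and the seeds, and the final conditional mean of $\Theta$ is $\sum_lU_lU_l^*\Theta$.

**Proof of Lemma 1.** For fixed $z$ and $\beta>0$, the exponential of $\beta\sum_t\langle\gamma_t,h_t(z)\rangle-\frac{\beta^2}2\sum_t\|h_t(z)\|^2$ has mean one. By Jensen's inequality, the maximum of this exponent over $z$ has mean at most $\ln|X|$. Optimize $\beta$, and repeat with $-h_t$. ∎

**Proof of Proposition 1.** Put $U_l=I_{l+1}E_l$. Its range is spanned by evaluation vectors and private coordinates, so $W_l$ is observable and all later $O_j$ fix this range. Hence $U_l=I_KE_l$, and the nonzero $U_l$ are isometries with orthogonal ranges.

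The strategy therefore runs with its nominal law. Given the candidates up to batch $l$ and the strategy's history before $W_l$, the answer has law $\pi^l$. Moreover,
$$\mathbb ER_x-U=\mathbb E\sum_l\langle W_l,(U_l-E_l)^*\phi(x)\rangle ,$$
$$\sum_l\|(U_l-E_l)^*\phi(x)\|^2\le\|\phi(x)-I_K\phi(x)\|^2\le K\sum_l\|O_l\phi(x)-\phi(x)\|^2 .$$

Fix $l$. Let $\Sigma=(I+\sigma^{-2}\sum_z\phi(z)\phi(z)^*)^{-1}$, where the sum runs over the candidates evaluated up to batch $l$. Then $\langle(1-P_l)\phi(x),(1-P_l)\phi(x')\rangle=\langle\phi(x),\Sigma\phi(x')\rangle$. The exchanged range is orthogonal to $\operatorname{ran}P_l$ and has dimension at most $n=(D+1)^k$. Cauchy–Schwarz in the Frobenius norm gives, for conditionally independent $x,x'\sim\pi^l$,
$$\mathbb E\|O_l\phi(x)-\phi(x)\|^2\le2\big(n\,\mathbb E\langle\phi(x'),\Sigma\phi(x)\rangle^2\big)^{1/2}.$$

Let $\Sigma_+$ also include $x$. By Sherman–Morrison and $\sigma\ge1$, we have $\Sigma\phi(x)=a\Sigma_+\phi(x)$ with $1\le a\le2$. The point $x$ is exchangeable with the $N$ candidates of batch $l$. Summed over these $N+1$ points, $\sum_z\langle\phi(x'),\Sigma_+\phi(z)\rangle^2\le\sigma^2$. The last display is thus at most $4\sigma\sqrt{n/N}$. Lemma 1 finishes the proof. ∎

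For Theorem 1 we need two lemmas. Put $\lambda=(\ln d)^2/d$ and $\rho=d^{-2k-4}$.

**Lemma 2 (Hints).** *Let $x\in X$ be a function of independent standard Gaussians $g_1,\dots,g_T$. There are a filtration $(\mathcal G_t)_{t=0}^T$ to which $(g_t)$ is adapted, and adapted variables $\gamma_t$, such that with $m_t=\mathbb E[x\mid\mathcal G_t]$:*

1. *$\mathbb P(\langle v,x-m_t\rangle>\sqrt\lambda\mid\mathcal G_t)\le\rho$ for every $t$ and unit vector $v$.*
2. *$\gamma_t$ is standard Gaussian and independent of $\mathcal G_{t-1}$, and $\sum_t\mathbb E(g_t-\gamma_t)^2=O_k(d/\ln d)$.*
3. *$\mathcal G_t$ is generated by $\mathcal G_{t-1}$, $\gamma_t$ and finitely many bits, and $\mathcal G_0$ by finitely many bits.*

*Proof.* Initially, and after revealing each $g_t$, repeat the following. Let $m$ be the current conditional mean of $x$. If for some unit $v$ the event $\langle v,x-m\rangle>\sqrt\lambda$ has conditional probability $p>\rho$, reveal its indicator. Take the first such $v$ in a fixed dense sequence. Each hint shrinks the support of $x$, so the procedure stops. This defines $\mathcal G_t$ and gives part 1.

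A hint moves $m$ by at least $p\lambda$ in expected square, and the total expected squared movement is at most one. Hence $\mathbb E\sum p\le1/\lambda$. In expectation, the string $\mathsf h$ of all hints has at most $1/\lambda$ ones and at most $1/(\rho\lambda)$ symbols. Code it with probabilities $\rho,\rho,1-2\rho$ for one, stop and zero. Its entropy then satisfies
$$H(\mathsf h)\le(1+1/\lambda)\ln(1/\rho)+3/\lambda=O_k(d/\ln d).$$

The procedure up to time $t-1$ can be replayed from $g_{<t}$ and $\mathsf h$. Therefore
$$\sum_t\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(g_t\mid\mathcal G_{t-1})\,\|\,\mathcal N(0,1)\big)\le\sum_tI(g_t;\mathsf h\mid g_{<t})\le H(\mathsf h).$$
Let $\gamma_t$ be the Gaussian quantile transform of $g_t$ under its conditional law, which has a density. This coupling is optimal in one dimension. Talagrand's (1996) inequality $W_2^2(\nu,\mathcal N(0,1))\le2\,\mathrm{KL}(\nu\|\mathcal N(0,1))$ gives part 2. Part 3 holds because the transform is almost surely invertible. ∎

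Note that $m_T=x$. Let $\mathcal W_t=\operatorname{conv}\{m_r-m_{r'}:r,r'\ge t\}$ be the set of future movements.

**Lemma 3 (Future movements).** *Let $j\le k+1$, and let $G\succeq0$ be a $\mathcal G_t$-measurable Hilbert–Schmidt operator on $(\mathbb R^D)^{\otimes j}\otimes\mathcal H_1$, for a separable Hilbert space $\mathcal H_1$. With conditional probability at least $1-d^{-k-2}$,*
$$\langle h,Gh\rangle\le C_k\lambda^{j/2}\|G\|_F$$
*for all $h=y_1\otimes\dots\otimes y_j\otimes f$ with $y_i\in\mathcal W_t$ and $\|f\|\le1$. The conditional expectation of the supremum over such $h$ obeys the same bound, with a larger constant.*

*Proof.* Condition on $\mathcal G_t$ and fix a unit $v$. The submartingale $(|\langle v,m_r-m_t\rangle|-\sqrt\lambda)_+$ has terminal mean at most $4\rho$. By Doob's inequality, $\sup_{y\in\mathcal W_t}|\langle v,y\rangle|\le4\sqrt\lambda$ except with probability $4d^{-2k-3}$.

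Suppose the claim fails with probability above $d^{-k-2}$. Draw two independent futures conditioned on failure, with violating tensors $h,h'$. Each bound $|\langle y_i,y_i'\rangle|\le8\sqrt\lambda$ then fails with probability at most $4d^{-k-1}\le4\lambda^j$. Hence $\|\mathbb E\,hh^*\|_F^2=\mathbb E\langle h,h'\rangle^2\le C_k'\lambda^j$. It follows that $\mathbb E\langle h,Gh\rangle\le\sqrt{C'_k}\,\lambda^{j/2}\|G\|_F$, a contradiction if $C_k>\sqrt{C'_k}$.

For the last assertion, use $\langle h,Gh\rangle\le4^j\|G\|_F$ on the exceptional event. ∎

**Proof of Theorem 1.** The lower bound is Proposition 1 with $N$ a large multiple of $d^k$. We prove the upper bound.

Put $\chi(q)=\xi^{(k+1)}(q)(1-q)^k/k!$. Taylor's formula gives $\int_0^1\chi=\sum_{p>k}\xi_p$. Fix $\eta>0$, choose $\vartheta\in(0,1)$ with $\int_{1-\vartheta}^1\chi\le\eta$, and let $L=\lfloor(1-\vartheta)K\rfloor$.

Below, $C$ depends on $\xi,k,\vartheta$, and $C_K$ also on $K$. Terms $o(1)$ vanish as $d\to\infty$ for fixed $K$, uniformly in $X$, $\mu$ and the policy. The $\omega_l$ are nondecreasing and $\omega_L^2\le C/K$. By (2), $T\lambda^{k+1}\le(\ln d)^{-3}$.

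Fix a policy with $T$ linear measurements, and condition on its seeds. After Gram–Schmidt, its queries $e_t$ are orthonormal and its observations $g_t$ are independent standard Gaussians. For a redundant query, take $e_t=0$ and an independent $g_t$. The tensors $e_t$ involve no padding coordinate. Lemma 2 and Bessel's inequality give
$$\mathbb ER_x=\mathbb E\Big[\mu_x+\sum_tg_t\langle e_t,\phi(x)\rangle\Big]\le\mathbb E\Big[\mu_x+\sum_t\gamma_t\langle e_t,\phi(x)\rangle\Big]+o(\sqrt d).\tag{3}$$

*Step 1: extracting a walk.* Let $o_1,\dots,o_K$ be the padding directions, and set $\tau_0=0$. For $l=1,\dots,L$, let $\tau_l$ be the first $t\ge\tau_{l-1}$ with $\|\Pi_{l-1}m_t\|^2\ge1/K$. Call $l$ *slow* if $\tau_{l-1}<\tau_l$, and *fast* otherwise.

Put $\delta=\Pi_{l-1}m_{\tau_l}$. Put $\delta^-=\Pi_{l-1}m_{\tau_l-1}$ for slow $l$, and $\delta^-=0$ for fast $l$. Since $\|\delta^-\|^2<1/K$, some $a\in(0,1]$ satisfies $(1-a)\|\delta^-\|^2+a\|\delta\|^2=1/K$. Define
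$$s_l=(1-a)\delta^-+a\delta+a'o_l,$$
where $a'\ge0$ makes $\|s_l\|^2=1/K$. If no such time exists, set $\tau_l=T$ and $s_l=o_l/\sqrt K$. The steps are orthogonal, the $\tau_l$ are stopping times, and $s_l$ is known at time $\tau_l$.

Call the outcome *good* if $|\langle\Pi_lm_t,x-m_t\rangle|\le\sqrt\lambda$ whenever $\tau_l\le t$. By Lemma 2, this fails with probability at most $2K(T+1)\rho\le\lambda$. On good outcomes, induction gives
$$|\langle s_l,x\rangle-1/K|\le\sqrt\lambda,\qquad\|\Pi_lx\|^2=1-l/K+o(1).\tag{4}$$
The fallback is never used there, because $\|\Pi_{l-1}m_T\|^2\ge2/K-o(1)$.

For $t\ge\tau_l$, we have $c_l+\Pi_lm_t-m_t=\mathbb E[c_l-(I-\Pi_l)x\mid\mathcal G_t]$. Let $\Lambda$ be the largest norm of these vectors over $l$ and $t\ge\tau_l$. By (4) and Doob's inequality, $\mathbb E\Lambda^2\le C_K\lambda$.

Say that a vector is *near* a set if, after deleting its padding coordinates, it lies within $C_K\Lambda$ of that set. On good outcomes,
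$$c_l=(1-a)(c_{l-1}+\delta^-)+a(c_{l-1}+\delta)+a'o_l .$$
By induction, $c_l$ is near $\operatorname{conv}\{m_r:r\ge t-1\}$ whenever $1\le t\le\tau_l$. For such $t$, predict the step by $\hat s_{t,l}=\Pi_{l-1}m_{t-1}$ if $\tau_{l-1}<t$, and by $\hat s_{t,l}=0$ otherwise. On good outcomes it follows that
$$s_l-\hat s_{t,l}\ \text{ and }\ \Pi_lx\ \text{ are near }\mathcal W_{t-1}\qquad(1\le t\le\tau_l).\tag{5}$$

*Step 2: predicting the measurements.* Define slots $\mathcal S'_0=\mathcal S_0$ and $\mathcal S'_l=\mathrm{Sym}^k(\operatorname{ran}\Pi_{l-1})\supseteq\mathcal S_l$ for $1\le l\le L$. Slot $0$ is always open, and slot $l$ opens at time $\tau_{l-1}$.

In the direct sum of the slots, put $u^\star_t=(E_l^*e_t)_{l\le L}$. Then $\sum_tu_t^\star u_t^{\star*}\preceq I$. Define a predictable version, supported on the open slots, by
$$u_{t,l}=\begin{cases}u^\star_{t,l}&\text{if }l=0\text{ or }t>\tau_l,\\ \omega_l^{-1}\operatorname{proj}_{\mathcal S'_l}\Gamma(c_{l-1},\hat s_{t,l})^*e_t&\text{otherwise,}\end{cases}$$
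with $u_{t,l}=0$ if $\omega_l=0$. Let
$$G_l=K(K+1)\sum_t(u_{t,l}-u^\star_{t,l})(u_{t,l}-u_{t,l}^\star)^*,\qquad G=\bigoplus_lG_l .$$
The matrix $G_l$ is known at time $\tau_l$. By Cauchy–Schwarz,
$$\sum_t(u_t-u^\star_t)(u_t-u_t^\star)^*\preceq G,\qquad Q_t:=\sum_{r\le t}u_ru_r^*\preceq(1+1/K)I+G.\tag{6}$$

*Step 3: the size of $G_l$.* Write $\Gamma(c,y)B=\mathrm{Sym}(y\otimes B\otimes f(c))$, where
$$f(c)=\bigoplus_{p>k}\frac{\sqrt{\xi_p}\,p!}{k!\,(p-k-1)!}\,c^{\otimes(p-k-1)}.$$
We have $\|f(c)\|\le C_K$ for $\|c\|^2\le1-1/K$. Let $|y|_t$ be the norm of $e_t$ contracted with $y$ in one index. Then $\|\Gamma(c,y)^*e_t\|\le C_K|y|_t$.

The quadratic form $|\cdot|_t^2$ is predictable, has trace at most one, and ignores padding coordinates. Lemma 2 gives $\operatorname{Cov}(x\mid\mathcal G_{t-1})\preceq2\lambda I$. Doob's inequality therefore gives $\mathbb E\sup_{y\in\mathcal W_{t-1}}|y|_t^2\le32\lambda$.

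For $t\le\tau_l$ and $\omega_l>0$,
$$\omega_l(u_{t,l}-u^\star_{t,l})=\operatorname{proj}_{\mathcal S_l'}\Gamma(c_{l-1},\hat s_{t,l}-s_l)^*e_t+\operatorname{proj}_{\mathcal S'_l\ominus\mathcal S_l}\Gamma(c_{l-1},s_l)^*e_t .$$
By (5), the first term has expected squared norm at most $C_K\lambda$, including the contribution of bad outcomes. By Bessel's inequality, the squared norms of the second terms sum to at most $C_K\dim(\mathcal S'_l\ominus\mathcal S_l)\le C_Kd^{k-1}$. Thus $\mathbb E\operatorname{tr}G_l\le C_K(T\lambda+d^{k-1})$.

Next, $m_{t-1}$ is the sum of $m_0$ and at most $J=\lceil\log_2T\rceil$ increments $\Delta_I$ of $m$ over dyadic intervals $I$. For every linear map $A$, Cauchy–Schwarz and Bessel's inequality give
$$\sum_t\langle e_t,Am_{t-1}\rangle^2\le(J+1)\|A\|_{\rm op}^2\Big(1+\sum_I\|\Delta_I\|^2\Big),\qquad\mathbb E\sum_I\|\Delta_I\|^2\le J+1 .$$
Apply this with $Ay=\omega_l^{-1}\Gamma(c_{l-1},\Pi_{l-1}y)B$ for unit $B\in\mathcal S'_l$. It yields $\mathbb E\|G_l\|_{\rm op}\le C_K(\ln d)^2$. Since $\|G_l\|_F^2\le\|G_l\|_{\rm op}\operatorname{tr}G_l$,
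$$\lambda^{k/2}\,\mathbb E\|G_l\|_F\le C_K\ln d\,\big(T\lambda^{k+1}+d^{k-1}\lambda^k\big)^{1/2}=o(1).\tag{7}$$

*Step 4: covering the excess online.* The bound (6) uses $G_l$ before it is known. We replace $G$ by an increasing matrix $F=\bigoplus_lF_l$, initially zero, such that just before query $t$,
$$Q_t\preceq(1+2/K)I+F.\tag{8}$$

At time $\tau_l$, add $G_l$ to $F_l$. Suppose that before query $t$ a unit vector $B=(B_j)$ in the open slots violates (8). All slots with $\tau_j<t$ satisfy $F_j\succeq G_j$. By (6), there must be a slot $l$ with $\tau_{l-1}<t\le\tau_l$. This slot is unique, and $\langle B_l,(G_l-F_l)B_l\rangle>1/K$.

Add $B_lB_l^*/K$ to $F_l$ and repeat. The update is predictable and reduces $\|G_l-F_l\|_F^2$ by at least $K^{-2}$, so the loop ends. The final $F_l$ is known at time $\tau_l$ and satisfies
$$G_l\preceq F_l,\qquad\|F_l\|_F\le3\|G_l\|_F,\qquad F_l=G_l\ \text{ for fast }l.\tag{9}$$

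*Step 5: a strategy that simulates the policy.* The strategy generates the history $(\mathcal G_t)$ and plays $s_l$ at time $\tau_l$. It keeps a vector $Y$ on the open slots, hidden from the simulated history. Here $Y_0=W_0$, $Y_1$ is a private standard Gaussian, and $Y_l=W_{l-1}$ for $2\le l\le L$. Each component is available when its slot opens. The strategy also keeps private Gaussian noise $Z$ on the open slots with covariance $(2/K)I+F$, adding independent increments whenever this matrix grows.

Inductively, $(Y,Z)$ is Gaussian given the simulated history. Before query $t$, the sum $Y+Z$ has conditional mean $\sum_{r<t}\gamma_ru_r$ and covariance $S=(1+2/K)I+F-Q_{t-1}$. By (8), $S\succeq u_tu_t^*$. With a private standard Gaussian $\zeta_t$, set
$$\gamma_t=\Big\langle S^\dagger u_t,\;Y+Z-\sum_{r<t}\gamma_ru_r\Big\rangle+\sqrt{1-\langle u_t,S^\dagger u_t\rangle}\;\zeta_t .$$
This variable is conditionally standard Gaussian and has covariance $u_t$ with $Y+Z$, which continues the induction. The hints are drawn privately from their conditional laws. The simulated history thus has exactly the law in Lemma 2. The strategy completes its walk arbitrarily and answers $x$.

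Let $u_t'$ and $u_t''$ be the conditional covariances of $\gamma_t$ with $Y$ and with $Z$. They are predictable and sum to $u_t$. Conditional covariance matrices remain positive semidefinite, so with the final $F$,
$$\sum_tu'_tu_t'^*\preceq I,\qquad\sum_tu''_tu_t''^*\preceq(2/K)I+F.\tag{10}$$

Put $\tilde\Psi=(\Psi_0,0,\Psi_1,\dots,\Psi_{L-1})$. The unused tensors $W_l$, $l\ge L$, contribute mean zero, and $\mathbb E[Y\mid\mathcal G_T]=\sum_t\gamma_tu'_t$. The strategy's payoff is therefore
$$\mathbb E\Big[\mu_x+\sum_t\gamma_t\langle u'_t,\tilde\Psi(x)\rangle\Big]\le\mathcal U_{k,K}.\tag{11}$$
The function $z\mapsto\langle u'_t,\tilde\Psi(z)\rangle$ is predictable, because $u'_t$ is supported on the open slots.

*Step 6: comparing the payoffs.* Set $\Psi^\circ_0=\Psi^+_0=\Psi_0(x)$ and $\Psi^\circ_l=\omega_l(\Pi_lx)^{\otimes k}$. Let $\Psi^+_l=\omega_l(\Pi_l(x-m_{\tau_l}))^{\otimes k}$ for slow $l$, and $\Psi^+_l=\Psi_l^\circ$ for fast $l$. The full feature vectors have norm at most $C$. We need three estimates.

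(a) On good outcomes, (4) gives $\Psi_l(x)=\Psi_l^\circ+o(1)$. By orthogonality and a Riemann sum,
$$\mathbb E\Big\|\phi(x)-\sum_{l\le L}E_l\Psi_l(x)\Big\|^2=\int_0^1\chi-\sum_{l=1}^L\omega_l^2(1-l/K)^k+o(1)\le\eta+C/K+o(1).$$
For $l\ge2$, we also have $\|\Psi^\circ_l-\Psi^\circ_{l-1}\|\le\omega_l-\omega_{l-1}+k\omega_l\|\Pi_lx-\Pi_{l-1}x\|$. The squares of these bounds sum to at most $C\omega_L^2$. Hence $\mathbb E\|\tilde\Psi(x)-\Psi^\circ\|^2\le C/K+o(1)$.

(b) For slow $l$,
$$\|\Psi^+_l-\Psi^\circ_l\|\le C\omega_l\|\Pi_lm_{\tau_l}\|\le C\omega_l\big(K^{-1/2}+\|m_{\tau_l}-m_{\tau_l-1}\|\big).$$
The times $\tau_l$ of slow indices are distinct, and $\mathbb E\sum_t\|m_t-m_{t-1}\|^2\le1$. Hence $\mathbb E\|\Psi^+-\Psi^\circ\|^2\le C/K$.

(c) We claim $\mathbb E\langle\Psi^+,F\Psi^+\rangle=o(1)$. For slow $l$, apply Lemma 3 at time $\tau_l$ with $j=k$, absorbing $\Pi_l^{\otimes k}$ into the operator. Then use (7) and (9).

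For fast $l$, the term vanishes if $\tau_l=0$ or $\omega_l=0$. Otherwise, with $t=\tau_l$, it equals
$$K(K+1)\sum_{r\le t}\big\langle e_r,\;s_l\otimes(\Pi_lx)^{\otimes k}\otimes f(c_{l-1})\big\rangle^2\le C_K .$$
On good outcomes, (5) lets us replace $s_l$ and $\Pi_lx$ by elements of $\mathcal W_{t-1}$, at the cost of a factor two and an additive $C_K\Lambda^2$. The operator $\sum_{r\le t}e_re_r^*$, compressed to degrees above $k$, is $\mathcal G_{t-1}$-measurable and has Frobenius norm at most $\sqrt T$. Apply Lemma 3 to it with $j=k+1$ for every fixed $t$. The total failure probability is at most $Td^{-k-2}\le1/d$. The expected term is thus at most $C_K(\sqrt{T\lambda^{k+1}}+\lambda)=o(1)$, which proves the claim.

Finally, the predictable function $h_t(z)=\langle e_t,\phi(z)\rangle-\langle u'_t,\tilde\Psi(z)\rangle$ satisfies
$$h_t(x)=\Big\langle e_t,\phi(x)-\sum_{l\le L}E_l\Psi_l^+\Big\rangle+\langle u^\star_t-u_t,\Psi^+\rangle+\langle u_t'',\Psi^+\rangle+\langle u'_t,\Psi^+-\tilde\Psi(x)\rangle .$$
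Bessel's inequality, (6), (9), (10) and (a)–(c) give $\mathbb E\sum_th_t(x)^2\le4\eta+C/K+o(1)$. Combining (3), (11) and Lemma 1,
$$\mathbb ER_x\le\mathcal U_{k,K}+\sqrt{2bd\,(4\eta+C/K)}+o(\sqrt d).$$
Choose $\eta$ small, then $K$ large, then $d$ large. ∎

**Proof of Theorem 2.** Here $k=1$. Let $\alpha$ be linear on $[0,q_*]$ with $\alpha(0)=0$, and equal to $\xi'$ on $[q_*,w^2]$. Then $\alpha\le\xi'$, the function $\kappa=\sqrt{\alpha'}$ is nondecreasing, and $\mathsf A=\int_0^{w^2}\kappa$.

We discard the constant part of $W_0$, which contributes mean zero. Complete each $W_l$ with private noise to obtain independent $g_l\sim\mathcal N(0,I_D)$ with $W_l=\Pi_lg_l$. For fixed $K$, $\|g_l-W_l\|=O(1)$ in $L^2$.

*Part 1.* Let the width be $w'\sqrt d$ with $w'\ge w$. Put $n=\lfloor w^2K\rfloor$, $\omega_0^2=\xi_1$ and $v_l=\sum_{j\le l}\omega_j^2$. Interpolate the partial sums of $\omega_lg_l$ with private Brownian bridges. This gives a Brownian motion $Z$ that is known up to time $v_l$ once $W_l$ has been seen.

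Put $t_l=\alpha((l-2)_+/K)$. Since $\xi''$ is nondecreasing, $t_l\le v_{l-1}$. For $1\le l\le n$, let $\beta_l$ be the standardized increment of $Z$ over $[t_{l-1},t_l]$, or a private standard Gaussian vector if this interval is trivial. The strategy takes $s_l$ in the direction of $\Pi_{l-1}\beta_l$, completes the walk arbitrarily, and answers
$$x=\arg\max_{z\in X}\langle g,z\rangle,\qquad g=\beta_1+\dots+\beta_n+\sqrt{w'^2K-n}\;\beta' ,$$
where $\beta'$ is another private standard Gaussian vector.

The vector $\beta_l-g/(w'^2K)$ is independent of $g$. Gaussian concentration of the maximum therefore gives $\langle\beta_l,x\rangle=\sqrt{d/K}+O(1)$ in $L^2$. Hence $\langle s_l,x\rangle\to1/K$ and $\Psi_l(x)=(\omega_l+o(1))\Pi_lx$ in probability for $l\le n$. Each payoff term is bounded by $\|W_l\|$, and those with $l\ge n$ have mean zero. Up to $o(\sqrt d)$, the payoff is
$$\mathbb E\langle Z(v_{n-1}),x\rangle=\mathbb E\langle Z(t_n),x\rangle=\sqrt d\sum_{l\le n}\sqrt{(t_l-t_{l-1})/K}.$$
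The sum tends to $\mathsf A$ as $K\to\infty$. Now apply Proposition 1 with $N=O(d)$.

Given the strategy's history, $g$ is Gaussian, so sampling from $\pi^l$ takes one linear maximization. All other operations are linear algebra on $O(d)$ vectors whose inner products are given by $\xi$ and its derivatives.

*Part 2.* The Beta distribution gives the following estimate. For a uniform unit vector $z$ in dimension $d+O(1)$, a nonzero projection $P$ of bounded rank, and fixed $q\in[0,1)$,
$$\mathbb P(\|Pz\|^2\ge q)=e^{o(d)}(1-q)^{d/2}.\tag{12}$$
With rank one, this shows that the width is $(w+o(1))\sqrt d$ with probability tending to one.

Take a $1/d$-net of the projections of rank at most $K$, of size $d^{O(Kd)}$. A binomial variable exceeds six times its mean plus $d^2$ with probability at most $2^{-d^2}$. So with probability tending to one, for all such $P$ and all $q$ in any fixed finite grid,
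$$\#\{z\in X:\|Pz\|^2\ge q\}\le e^{o(d)}\Big(1+\Big(\frac{1-q}{1-w^2}\Big)^{d/2}\Big).\tag{13}$$
This also covers projections in $\mathbb R^D$, since projecting their range to $\mathbb R^d$ can only increase $\|Pz\|$.

Fix such an $X$ and a strategy. For $z\in X$, write $q_l=\|(I-\Pi_l)z\|^2$ and $a_l=\langle W_l,z\rangle/\sqrt d$. Condition on the history up to $s_l$. The vectors $\Pi_lg_j/\sqrt d$, $j\ge l$, are asymptotically orthonormal and span a uniformly random subspace of $\operatorname{ran}\Pi_l$. By (12), a point with $q_l\ge q$ has squared projection at least $r$ on this subspace with probability at most $e^{o(d)}(1-r/(1-q))_+^{d/2}$.

For $r=(w^2-q)_++\eta$, the product of this probability with (13) vanishes exponentially. Using a grid of mesh $\eta$, we obtain with probability tending to one
$$\sum_{j\ge l}a_j^2\le(w^2-q_l)_++3\eta\qquad\text{for all $l$ and all }z\in X .$$
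The exceptional event contributes $o(\sqrt d)$ to the payoff.

Write $\Psi_l(z)=\Omega_l\Pi_lz$, so that the payoff is $\sqrt d\sum_l\Omega_la_l$ with $|\Omega_l|\le C_K$. Replace $a_l$ by $\sqrt{(a_l^2-3\eta)_+}$ and $\Omega_l$ by $|\Omega_l|$. This removes the slack $3\eta$ and lowers the sum by at most $C_K\sqrt\eta$. Only terms with $q_l<w^2$ remain.

Cauchy–Schwarz for the power series of $\xi''$ gives
$$\Omega_0^2=\xi_1,\qquad\Omega_l^2\le\xi''(q_{l-1})(q_l-q_{l-1})\le\xi'(q_l)-\xi'(q_{l-1}).$$
Terms with $\kappa(q_l)=0$ have $\Omega_l=0$ and can be omitted. Since $\kappa$ is nondecreasing, and reading $0/0$ as $0$,
$$\sum_l\kappa(q_l)a_l^2\le\int_0^{w^2}\kappa=\mathsf A,\qquad\sum_l\frac{\Omega_l^2}{\kappa(q_l)}\le\frac{\xi_1}{\kappa(0)}+\int_0^{w^2}\frac{\xi''}{\kappa}=\mathsf A .$$
Hence $\sum_l|\Omega_l|a_l\le\mathsf A$. For each fixed $K$, a small $\eta$ gives $\mathcal U_{1,K}\le(\mathsf A+\varepsilon/2)\sqrt d$. Theorem 1 and monotonicity in $T$ complete the proof. ∎

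**Proof of Proposition 2.** Put $v=\xi_1+\dots+\xi_k$. By (12) and a union bound, all distinct points have $|\langle x,z\rangle|\le2w$ with probability tending to one. Choosing the answer from $W_0$ alone and applying the Sudakov–Fernique comparison with independent Gaussians gives
$$\mathcal U_{k,K}\ge\big(\sqrt{v(1-2w)}-o(1)\big)\sqrt{2\ln|X|}.$$

Conversely, the term $l=0$ in (1) contributes at most $\sqrt{2v\ln|X|}$. Split the other terms according to whether $q_l=\|(I-\Pi_l)x\|^2$ exceeds $2w^2$.

By (13), only $e^{o(d)}$ points have $q_l>2w^2$, and they are known before $W_l$ is drawn. These terms contribute $o(\sqrt d)$.

For the rest, the ranges of $E_1,\dots,E_l$ consist of tensors of order $p>k$ with at most $k$ indices orthogonal to $s_1,\dots,s_l$. By Markov's inequality,
$$\sum_{j=1}^l\|\Psi_j(x)\|^2\le\sum_{p>k}\xi_p\,\mathbb P\big(\mathrm{Bin}(p,q_l)\ge p-k\big)\le(k+1)q_l .$$
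By Lemma 1, the terms with $q_l\le2w^2$ contribute at most $w\sqrt{2(k+1)}\sqrt{2\ln|X|}$. Since $\ln|X|$ is of order $d$, Theorem 1 gives the claim. ∎
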